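# A Direct Convergence Proof for Interactive Models over Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised learning usually treats the data distribution as independent of the learner. When several models are deployed together, however, their decisions may change the data on which they are retrained. Yuan and Gao (2022) proved that Repeated Risk Minimization (RRM) for two such models converges linearly to a stable point, provided that the distribution reacts weakly enough. We prove this theorem at full strength from a single pointwise inequality on the loss. The inequality says that, if two risk minimizers were too far apart, a small step toward each other would lower the sum of their risks. The proof uses only the definitions and the Cauchy–Schwarz inequality. It needs no differentiation of the risk, no first-order optimality condition and no Wasserstein duality, and it applies unchanged to a class of non-differentiable losses.

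**Keywords:** Performative Prediction, Repeated Risk Minimization, Stability of Minimizers.

## 1. Introduction

A learner is ordinarily trained on a distribution that its own predictions cannot affect. This assumption fails when people respond to those predictions. For example, if two lenders publish scoring rules, applicants adjust their profiles to both, and each lender then retrains on data shaped partly by its competitor. The basic question is whether such retraining settles down.

Perdomo et al. (2020) introduced performative prediction for one model, and proved that retraining is a contraction under strong convexity, smoothness and weak dependence of the distribution on the model. Their argument rests on the Lipschitz dependence of the risk minimizer on the distribution, which was also used by Brown et al. (2022). Drusvyatskiy and Xiao (2023) organized the analysis around deviation lemmas for expected gradients and for differences of risks. Anagnostides et al. (2026) carried the contraction argument over to general norms.

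Yuan and Gao (2022) studied two interactive models. Their main result, Theorem 7, is the linear convergence of RRM over a closed convex parameter space. Narang et al. (2023, Theorem 2) obtained such a result for any number of players, with a sharper constant. Theirs is the simplest proof known to us that covers the full theorem. Both proofs differentiate the risk, invoke first-order optimality at two minimizers, and compare expected gradients through the dual form of the Wasserstein distance. Hardt and Mendler-Dünner (2023) and Mahrous and Di Pietro (2026) gave short versions in which the gradient of the risk vanishes at the minimizer, which need not happen under constraints.

Another related line is algorithmic stability. Bousquet and Elisseeff (2002, Lemma 20) compared two regularized empirical minimizers by moving each toward the other along the segment joining them. We borrow this device. Our observation is that it can be applied to the loss at two coupled data points, where it gives the sharp contraction factor without any auxiliary result.

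The convergence rate is thus known, and our contribution is the proof:

- We derive Theorem 7 of Yuan and Gao (2022), with the constant of Narang et al. (2023), from one inequality between four values of the loss. The only fact used about a minimizer is that no other parameter has smaller risk.
- We show that the same proof works with subgradients, even when no choice of subgradients satisfies the optimality condition used in the earlier proofs.

Section 2 recalls the setting, and Section 3 gives the proof. Section 4 treats non-differentiable losses, Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2. Two Models over Decision-Dependent Distributions

We work in the setting of Yuan and Gao (2022). Let $\Theta\subseteq\mathbb R^m$ be closed and convex, let $\mathcal Z\subseteq\mathbb R^d$ be the data space, and write $\|\cdot\|$ for the Euclidean norm. Model $i\in[2]=\{1,2\}$ has a parameter $\theta^{(i)}\in\Theta$ and a loss $\ell_i:\mathcal Z\times\Theta\to\mathbb R$. Deploying the pair $\theta=(\theta^{(1)},\theta^{(2)})$ produces a distribution $\mathcal D(\theta)$ on $\mathcal Z$. As the following definitions presuppose, each risk is well defined and attains a finite minimum.

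**Definition 1** *Starting from $\theta_0\in\Theta^2$, Repeated Risk Minimization (RRM) generates*

$$\theta_{t+1}^{(i)}=\arg\min_{w\in\Theta}\ \mathbb E_{z\sim\mathcal D(\theta_t)}[\ell_i(z;w)]\qquad(i\in[2],\ t\ge0).$$

**Definition 2** *A pair $\theta_{\rm DS}\in\Theta^2$ is a decision-dependent stable point if*

$$\theta_{\rm DS}^{(i)}=\arg\min_{w\in\Theta}\ \mathbb E_{z\sim\mathcal D(\theta_{\rm DS})}[\ell_i(z;w)]\qquad(i\in[2]).$$

A *coupling* of distributions $P$ and $Q$ is a random pair $(z,z')$ with $z\sim P$ and $z'\sim Q$. The Wasserstein-1 distance $W_1(P,Q)$ is defined as the infimum of $\mathbb E\|z-z'\|$ over all couplings (Villani, 2009).

**Definition 3** *The map $\mathcal D$ is $\epsilon$-Lipschitz continuous if, for all $\theta,\theta'\in\Theta^2$,*

$$W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|.$$

The remaining assumptions concern the loss. Throughout, $\nabla\ell$ is its gradient in the parameter.

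**Definition 4** *A loss $\ell$ is $\beta$-jointly smooth if $\nabla\ell(z;\cdot)$ is $\beta$-Lipschitz for every $z$ and, for all $w\in\Theta$ and $z,z'\in\mathcal Z$,*

$$\|\nabla\ell(z;w)-\nabla\ell(z';w)\|\le\beta\|z-z'\|.\tag{1}$$

**Definition 5** *A loss $\ell$ is $\gamma$-strongly convex, where $\gamma>0$, if for all $w,w'\in\Theta$ and $z\in\mathcal Z$,*

$$\ell(z;w')\ge\ell(z;w)+\nabla\ell(z;w)^{\top}(w'-w)+\frac\gamma2\|w'-w\|^2.\tag{2}$$

## 3. Analysis of Repeated Risk Minimization over the Data Distribution

We now state the convergence theorem.

**Theorem 6** *Suppose that $\mathcal D$ is $\epsilon$-Lipschitz continuous, and that $\ell_i$ is $\beta_i$-jointly smooth and $\gamma_i$-strongly convex for $i\in[2]$. For every stable point $\theta_{\rm DS}$ and every $T\ge0$, the iterates of RRM satisfy*

$$\|\theta_T-\theta_{\rm DS}\|\le\rho^T\|\theta_0-\theta_{\rm DS}\|,\qquad\text{where}\quad\rho=\epsilon\left(\frac{\beta_1^2}{\gamma_1^2}+\frac{\beta_2^2}{\gamma_2^2}\right)^{1/2}\le\frac{\epsilon(\beta_1^2+\beta_2^2)^{1/2}}{\min\{\gamma_1,\gamma_2\}}.$$

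With $\rho$ replaced by its upper bound, this is exactly Theorem 7 of Yuan and Gao (2022). To prove it, we move two minimizers slightly toward each other. Per unit of movement, strong convexity saves about $\gamma$ times the distance between them, while the mismatch between their data costs at most $\beta\|z-z'\|$. Since minimizers cannot be improved, the saving is at most the expected cost.

**Proof of Theorem 6.** Fix a model $i$ and write $\ell,\beta,\gamma$ for $\ell_i,\beta_i,\gamma_i$. For $u,v\in\Theta$ and $0<s<1/2$, put

$$h=v-u,\qquad a=u+sh,\qquad b=v-sh.$$

Then $a,b\in\Theta$ and $b-a=(1-2s)h$. Adding (2) for the pairs $(a,b)$ and $(b,a)$ gives

$$h^\top\big(\nabla\ell(z';a)-\nabla\ell(z';b)\big)\le-\gamma(1-2s)\|h\|^2.$$

Hence, for all $z,z'\in\mathcal Z$,

$$\begin{aligned}
&\big[\ell(z;a)-\ell(z;u)\big]+\big[\ell(z';b)-\ell(z';v)\big]\\
&\qquad\le s\,h^\top\big(\nabla\ell(z;a)-\nabla\ell(z';b)\big)\\
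&\qquad\le s\|h\|\big(\beta\|z-z'\|-\gamma(1-2s)\|h\|\big).
\end{aligned}\tag{3}$$

The first step is (2) with $w=a$ and with $w=b$, dropping the quadratic terms. The second adds and subtracts $\nabla\ell(z';a)$, and uses Cauchy–Schwarz, (1) and the preceding display.

Now take $u=\theta_{t+1}^{(i)}$ and $v=\theta_{\rm DS}^{(i)}$, and let $(z,z')$ be any coupling of $\mathcal D(\theta_t)$ and $\mathcal D(\theta_{\rm DS})$. Both brackets in (3) have nonnegative expectation, by Definitions 1 and 2. Therefore $\gamma(1-2s)\|h\|\le\beta\,\mathbb E\|z-z'\|$, which also holds trivially if $h=0$. Letting $s\to0$ and taking the infimum over couplings, we obtain

$$\|\theta_{t+1}^{(i)}-\theta_{\rm DS}^{(i)}\|\le\frac{\beta_i}{\gamma_i}W_1\big(\mathcal D(\theta_t),\mathcal D(\theta_{\rm DS})\big)\le\frac{\epsilon\beta_i}{\gamma_i}\|\theta_t-\theta_{\rm DS}\|.$$

Squaring and summing over $i$ gives $\|\theta_{t+1}-\theta_{\rm DS}\|\le\rho\|\theta_t-\theta_{\rm DS}\|$, and the theorem follows by induction. □

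The same argument applies to the minimizers for any two deployed pairs, so the RRM update is a $\rho$-Lipschitz map of the closed set $\Theta^2$ into itself. As in Perdomo et al. (2020), Banach's fixed point theorem then shows that a unique stable point exists when $\rho<1$.

The following two-model version of the standard quadratic example shows that the proof loses nothing in the constant.

**Example 1** *Let $\Theta=\mathcal Z=\mathbb R$ and $\ell_i(z;w)=\gamma_iw^2/2-\beta_izw$, where $\beta_i\ge\gamma_i>0$. Put $c=(\beta_1/\gamma_1,\beta_2/\gamma_2)$, and let $\mathcal D(\theta)$ be the point mass at $\epsilon c^\top\theta/\|c\|$.*

All hypotheses of Theorem 6 hold, the origin is a stable point, and RRM reads $\theta_{t+1}=\epsilon(c^\top\theta_t/\|c\|)\,c$. Starting from $\theta_0=c$, we get $\theta_T=\rho^Tc$, so the bound is attained for every $T$.

## 4. Analysis of Repeated Risk Minimization with Non-Differentiable Losses

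The proof never uses the fact that $\nabla\ell$ is a derivative, or that it is continuous in the parameter. It therefore gives the following statement, in which Definitions 1–3 are read with $k$ models in place of two.

**Corollary 7** *Suppose that $\mathcal D$ is $\epsilon$-Lipschitz continuous. For each $i\in[k]$, suppose that $\ell_i$ satisfies (1) and (2) with constants $\beta_i,\gamma_i$ and with some map $g_i:\mathcal Z\times\Theta\to\mathbb R^m$ in place of $\nabla\ell_i$. Then, for every stable point $\theta_{\rm DS}$ and every $T\ge0$,*

$$\|\theta_T-\theta_{\rm DS}\|\le\Big(\epsilon^2\sum_{i=1}^k\beta_i^2/\gamma_i^2\Big)^{T/2}\|\theta_0-\theta_{\rm DS}\|.$$

**Proof.** Replace $\nabla\ell$ by $g_i$ in the proof of Theorem 6, and sum over $i\in[k]$ in its last step. □

Smooth losses with a convex regularizer that does not depend on the data were already treated, for one model, by Drusvyatskiy and Xiao (2023). The next loss is not of that form.

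**Example 2** *Let $\Theta=\mathbb R$, $z=(x,y)\in\mathbb R^2$ and $\ell(z;w)=(w-y)^2/2+|xw|$. The map $g(z;w)=w-y+|x|\operatorname{sgn}(w)$, with $\operatorname{sgn}(0)=0$, satisfies (1) and (2) with $\beta=\sqrt2$ and $\gamma=1$.*

On $\Theta=\mathbb R$, the optimality condition of the earlier proofs would read $\mathbb E[g(z;u)]=0$ at a risk minimizer $u$. In this example, no map $g$ satisfying (2) has that property for all distributions.

To see this, let $z_0=(1,0)$ and $z_1=(1,2)$. The distributions $\delta_{z_0}$ and $\frac34\delta_{z_0}+\frac14\delta_{z_1}$ both have minimizer $0$, so the condition would force $g(z_0;0)=g(z_1;0)=0$. However, (2) forces $g(z_1;0)\in[-3,-1]$. Our proof covers this loss, so it does not rely on that condition even implicitly.

## 5. Comparison with Previous Proofs

The proofs of Perdomo et al. (2020), Yuan and Gao (2022) and Narang et al. (2023) use strong convexity and Cauchy–Schwarz, as ours does. They also use three further steps.

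| Step in the earlier proofs | What it rests on | In Section 3 |
|---|---|---|
| The gradient of the risk is the expected gradient | Dominated convergence, or a standing assumption in Narang et al. (2023) | Not needed, since no gradient is integrated |
| Each minimizer satisfies a variational inequality | First-order optimality over a convex set | The definition of a minimizer suffices |
| Expected gradients differ by at most $\beta W_1$ | A separate estimate from the easy half of Kantorovich–Rubinstein duality (Narang et al., 2023, Lemma 1) | One expectation of (3) suffices |

The argument of Narang et al. (2023) is short once these three steps are granted. Ours is of similar length with nothing granted. It also needs no duality if $W_1$ is defined through Lipschitz test functions, as in their paper. In that case, one takes expectations in the middle line of (3) and applies that definition to the $\beta\|h\|$-Lipschitz function $z\mapsto h^\top\nabla\ell(z;a)$.

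A different classical route to the stability of minimizers combines quadratic growth with a Lipschitz bound on the difference of two objectives (Bonnans and Shapiro, 2000, Section 4.4). Here that route would need two lemmas. The first is quadratic growth at a constrained minimizer, with the sharp constant. The second bounds differences of risks by integrating gradients along a segment (Drusvyatskiy and Xiao, 2023, Lemma 2.2). Inequality (3) needs neither.

## 6. Conclusion

We have proved the linear convergence of RRM for interactive models by averaging one elementary inequality over a coupling. The proof covers the full main theorem of Yuan and Gao (2022), attains the best possible constant, and allows non-differentiable losses. We have not revisited their existence theorem for merely convex losses, or their results on finite samples and gradient methods. A natural next question is whether a similar pointwise comparison simplifies the finite-sample analysis.
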